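\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Ly}{\mathcal{L}}

\begin{document}

\title[A sharp scalability threshold for time parallel Schwarz]{A sharp threshold for the weak scalability of time parallel Schwarz methods with control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{parallel-in-time methods, parallel Schwarz, weak scalability, optimal control, control constraints, boundary control}
\subjclass[2020]{Primary 65M55; Secondary 49M27, 49N10, 35Q93}

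\begin{abstract}
The optimality system of a parabolic control problem can be solved in parallel by exchanging state and adjoint values between nonoverlapping time intervals. Lu and Vanzan proved that this time parallel Schwarz method is weakly scalable for unconstrained distributed control of a diagonalizable equation. We determine when the same method is weakly scalable under control constraints. We consider quadratic tracking on the whole domain, intervals of equal length $\Delta t$, exact local solves, and linear dynamics that contract at a rate $\lambda>0$, possibly non-self-adjoint and time dependent. Let $\nu$ be the penalization parameter and $\sigma=\sqrt{\lambda^2+1/\nu}$. For every control operator of norm at most one and every closed convex control constraint, the method converges globally and linearly, uniformly in the number of intervals, if
\[\sigma\coth(\sigma\Delta t)-\lambda\coth(\lambda\Delta t)<2\lambda .\]
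This condition is necessary, already for the heat equation with nonnegative controls. For linear optimality systems with bounded control operators we find the exact worst-case convergence factor. For unconstrained time-invariant problems with self-adjoint dynamics we prove weak scalability for all $\nu$ and $\Delta t$, also with localized and boundary controls. The proofs rest on an interface energy built from the dual problem.
\end{abstract}

\maketitle

\section{Introduction}
In most applications of parabolic optimal control, the actuators have limited power and act on a part of the domain or of its boundary \cite{Troltzsch}. The optimality system then couples a forward and a backward equation through a control law that is nonsmooth or does not commute with the spatial operator. On long horizons one would like to distribute this system over many processors, each responsible for one time interval.

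Time domain decomposition methods for this purpose differ in how the intervals are coupled. One group uses Robin-type or multiple shooting formulations, see \cite{LagneseLeugering,Heinkenschloss}. A second group uses overlap and obtains linear rates that improve as the overlap grows \cite{Na,Zhao}. The simplest choice has no overlap and no parameter: each interval receives the state from its left neighbor and the adjoint from its right neighbor. This is the time parallel Schwarz method (PSM). Gander and Kwok \cite{GanderKwok} proved its convergence for two intervals. Further two-interval analyses, for this method and its variants, are due to Kwok \cite{Kwok}, who used energy estimates, to Liu and Wang \cite{LiuWang}, and to Gander and Lu \cite{GanderLu}. Cocquet and Lu \cite{CocquetLu} showed that, for a controllability problem, convergence depends on the position of the interface.

A method is weakly scalable if its convergence factor stays bounded away from one when more and more subdomains of fixed size are added, see, e.g., \cite{CiaramellaGander}. For the time PSM, this property was established by Lu and Vanzan \cite[Theorem 1]{LuVanzan}, and theirs is the closest earlier work. They treat unconstrained control acting on the whole domain, with a semi-discrete operator that is diagonalizable with positive eigenvalues. The iteration then splits into scalar modes, each governed by a block Toeplitz matrix whose spectral radius they bound. Control constraints, localized actuators and time-dependent coefficients all destroy this splitting. We know of no earlier bound for the time PSM that is uniform in the number of intervals in these situations. We therefore ask:
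\begin{itemize}
\item What is the convergence factor when the problem cannot be diagonalized?
\item Does weak scalability survive control constraints?
\item Does it survive localized and boundary controls?
\end{itemize}

We answer these questions for linear dynamics contracting at a rate $\lambda>0$, quadratic tracking on the whole domain, intervals of equal length and exact local solves. For linear optimality systems with bounded control operators, Theorem~\ref{thm:linear} gives an explicit factor $\rho_*$, and Theorem~\ref{thm:sharp} shows that it is the exact worst case. It reduces to the bound of \cite{LuVanzan} in the setting of that paper. Our main result concerns the second question. With convex control constraints and a bounded control operator, the method is weakly scalable, from any initial guess, whenever $\rho_*<1$ (Theorem~\ref{thm:nonlinear}). For the heat equation with nonnegative controls, it is weakly scalable for all targets only if $\rho_*<1$ (Corollary~\ref{cor:threshold}). Thus the unconditional scalability of \cite{LuVanzan} is replaced by a sharp threshold, which for small $\nu$ is $\Delta t\approx6\nu\lambda$. Finally, no threshold is needed for unconstrained time-invariant problems with self-adjoint dynamics, even if the control is localized or acts on the boundary (Theorem~\ref{thm:invariant}).

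The key observation is that the time PSM is a two-step recurrence for the interface values of the adjoint, driven by a convex energy. In the scalar case it has the form of the Du Fort--Frankel scheme \cite{DuFortFrankel}, or of the heavy ball method \cite{Polyak}. Our descent lemma follows the classical energy argument for over-relaxation \cite{Ostrowski,Schechter}, and the rate comes from adding a cross term to the energy, as is usual for damped wave equations. The worst-case example is modeled on the edge state of a chain with alternating couplings \cite{SSH}.

Section~\ref{sec:model} sets up the problem, the algorithm and the interface energy. Section~\ref{sec:analysis} contains the scalability results and their proofs. Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} concludes.

\section{Model problem}\label{sec:model}
Let $H$ and $\mathcal U$ be real separable Hilbert spaces. Given $\hat y\in L^2(0,T;H)$ and $\nu>0$, we minimize
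\begin{equation}\label{eq:cost}
\frac12\int_0^T\|y-\hat y\|^2\,dt+\frac\nu2\int_0^T\|u\|_{\mathcal U}^2\,dt
\end{equation}
subject to
\begin{equation}\label{eq:state}
\dot y+A(t)y=B(t)u+f,\qquad y(0)=y_0,\qquad u(t)\in\mathcal U_{\rm ad}(t),
\end{equation}
where $\mathcal U_{\rm ad}(t)\subset\mathcal U$ is nonempty, closed and convex. If $\Pi_t$ is the projection onto this set, the optimal control is $u=\Pi_t(\nu^{-1}B^*p)$, see \cite[Chapter 3]{Troltzsch}, and
\begin{equation}\label{eq:system}
\dot y+Ay=F(t,p),\quad y(0)=y_0,\qquad\qquad \dot p-A^*p=y-\hat y,\quad p(T)=p_T,
\end{equation}
with $p_T=0$ and $F(t,p)=B\,\Pi_t(\nu^{-1}B^*p)+f$. We study \eqref{eq:system} for any $y_0,p_T\in H$ under two assumptions.
\begin{itemize}
\item[(A1)] The operators $-A(t)$ generate an evolution family $S(t,s)$, $0\le s\le t\le T$, such that $S$ and $S^*$ are strongly continuous and $\|S(t,s)\|\le e^{-\lambda(t-s)}$ with $\lambda>0$.
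\item[(A2)] $F(t,\cdot)$ is the gradient of a $C^1$ function $\Phi(t,\cdot)$ with $\Phi(t,0)=0$. The map $F$ is measurable in $t$, and $F(\cdot,0)\in L^2(0,T;H)$. There are constants $0\le b_-\le b_+$, with $b_+>0$, such that for all $t$ and all $p,w\in H$,
\[b_-\|w\|^2\le\ip{F(t,p+w)-F(t,p)}{w}\le b_+\|w\|^2 .\]
\end{itemize}
By (A2), $\Phi(t,\cdot)$ is convex and $F(t,\cdot)$ is $b_+$-Lipschitz \cite[Theorem 18.15]{BauschkeCombettes}. For \eqref{eq:cost}--\eqref{eq:state} we have
\[\Phi(t,p)=\max_{u\in\mathcal U_{\rm ad}(t)}\Big\{\ip{B^*p}{u}-\frac\nu2\|u\|^2_{\mathcal U}\Big\}+\ip fp\]
up to a function of $t$. If $\|B(t)\|\le1$ and the data are measurable with $F(\cdot,0)\in L^2$, then (A2) holds with $b_-=0$ and $b_+=1/\nu$. The setting of \cite{LuVanzan} has $B=I$ and no constraint, so that $b_-=b_+=1/\nu$. There $\lambda$ is the smallest eigenvalue, and the inner product is one for which the eigenvectors are orthonormal.

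On an interval $(t',t'')$, the equations $\dot z+Az=g$ and $\dot\phi-A^*\phi=\zeta$ with $g,\zeta\in L^2$ are understood in the mild sense,
\[z(t)=S(t,t')z(t')+\int_{t'}^tS(t,s)g(s)\,ds,\qquad
\phi(t)=S(t'',t)^*\phi(t'')-\int_t^{t''}S(s,t)^*\zeta(s)\,ds .\]
Fubini's theorem gives Green's formula
\begin{equation}\label{eq:green}
\ip{z(t'')}{\phi(t'')}-\ip{z(t')}{\phi(t')}=\int_{t'}^{t''}\big(\ip g\phi+\ip z\zeta\big)\,dt .
\end{equation}

\subsection{Time parallel Schwarz method}\label{sec:psm}
Fix $\Delta t>0$ and $N\ge2$. Set $t_n=n\Delta t$, $T=t_N$ and $I_n=(t_{n-1},t_n)$. For $\ell=1,2,\dots$, the time PSM solves, simultaneously for $n=1,\dots,N$,
\begin{equation}\label{eq:psm}
\begin{aligned}
\dot y_n^\ell+Ay_n^\ell&=F(t,p_n^\ell)&&\text{in }I_n,&\qquad y_n^\ell(t_{n-1})&=y_{n-1}^{\ell-1}(t_{n-1}),\\
\dot p_n^\ell-A^*p_n^\ell&=y_n^\ell-\hat y&&\text{in }I_n,& p_n^\ell(t_n)&=p_{n+1}^{\ell-1}(t_n).
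\end{aligned}
\end{equation}
For $n=1$ the initial value is $y_0$, and for $n=N$ the final value is $p_T$. The initial guess consists of arbitrary values $y_n^0(t_n),\,p_{n+1}^0(t_n)\in H$, $1\le n\le N-1$.

The systems \eqref{eq:system} and \eqref{eq:psm} are uniquely solvable. Indeed, prescribe $y(t')=a$ and $p(t'')$ on an interval $(t',t'')$. For $y\in L^2(t',t'';H)$, let $p$ solve the backward equation, and consider the dual functional
\[y\mapsto\int_{t'}^{t''}\Big(\frac12\|y\|^2+\Phi(t,p)\Big)dt+\ip a{p(t')} .\]
It is differentiable and strongly convex, so it has exactly one critical point. By \eqref{eq:green}, its gradient is $y-\tilde y$, where $\tilde y$ solves the forward equation with source $F(t,p)$ and initial value $a$. Hence its critical points are exactly the solutions.

\subsection{Error equations}
Let $(y,p)$ solve \eqref{eq:system}, and put $z_n^\ell=y_n^\ell-y$ and $w_n^\ell=p_n^\ell-p$. Define
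\[G(t,w)=F(t,p(t)+w)-F(t,p(t)),\qquad \Psi(t,w)=\int_0^1\ip{G(t,sw)}{w}\,ds,\]
so that $G=\nabla_w\Psi$. Each pair $(z_n^\ell,w_n^\ell)$ solves
\begin{equation}\label{eq:error}
\dot z+Az=G(t,w),\qquad \dot w-A^*w=z\qquad\text{in }I_n,
\end{equation}
with the transmission conditions of \eqref{eq:psm} and with $z_1^\ell(0)=w_N^\ell(T)=0$. Until Section~\ref{sec:invariant}, $C$ denotes constants that depend only on $\lambda$, $b_\pm$ and $\Delta t$.

Every solution of \eqref{eq:error} satisfies
\begin{equation}\label{eq:stability}
\|z\|_\infty+\|w\|_\infty\le C\kappa,\qquad \kappa:=\|z(t_{n-1})\|+\|w(t_n)\|,
\end{equation}
where $\|\cdot\|_\infty$ is the norm of $C(\bar I_n;H)$. To see this, note that the mild formulas give $\|w\|_\infty\le\kappa+\sqrt{\Delta t}\,\|z\|_{L^2}$ and $\|z\|_\infty\le\kappa+b_+\Delta t\|w\|_\infty$. Since $\ip{G(t,w)}w\ge0$, formula \eqref{eq:green} gives $\|z\|_{L^2}^2\le\kappa(\|z\|_\infty+\|w\|_\infty)$. Together these yield $\|z\|_{L^2}\le C\kappa$, and hence \eqref{eq:stability}.

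It thus suffices to follow the interface errors
\[e_n^\ell:=\big(z_n^\ell(t_n),\,w_{n+1}^\ell(t_n)\big),\qquad \be^\ell:=(e_1^\ell,\dots,e_{N-1}^\ell).\]
Products of Hilbert spaces carry the Euclidean product norm.

\begin{definition}\label{def:scalable}
The time PSM is \emph{weakly scalable} on a family of problems if there are constants $C_0$ and $\rho<1$ such that $\|\be^\ell\|\le C_0\rho^\ell\|\be^0\|$ for all problems in the family, all $N$, all initial guesses and all $\ell$.
\end{definition}
For a linear iteration, this implies the uniform bound on the spectral radius that is used as the definition in \cite{LuVanzan}.

\subsection{Interface energy}
For $\xi,\eta\in H$, let $\mathcal A_n(\xi,\eta)$ be the set of pairs $(\phi,\zeta)$ such that
\[\zeta\in L^2(I_n;H),\qquad\dot\phi-A^*\phi=\zeta,\qquad\phi(t_{n-1})=\xi,\qquad\phi(t_n)=\eta .\]
With $\inf\emptyset=+\infty$, we define
\begin{align*}
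E_n(\xi,\eta)&:=\inf_{\mathcal A_n(\xi,\eta)}\int_{I_n}\Big(\frac12\|\zeta\|^2+\Psi(t,\phi)\Big)dt,\\
Q_n^\pm(\xi,\eta)&:=\inf_{\mathcal A_n(\xi,\eta)}\frac12\int_{I_n}\big(\|\zeta\|^2+b_\pm\|\phi\|^2\big)dt .
\end{align*}
Then $E_n\ge Q_n^-\ge0$ and $E_n(0,0)=0$. The first lemma says that the end values of the state act as the gradient of $E_n$ at the end values of the adjoint.

\begin{lemma}\label{lem:gradient}
Let $(z,w)$ solve \eqref{eq:error} and set $\omega=(w(t_{n-1}),w(t_n))$. Then $E_n(\omega)=\int_{I_n}(\frac12\|z\|^2+\Psi(t,w))\,dt$, and for all $\xi,\eta\in H$,
\begin{equation}\label{eq:bregman}
Q_n^-(\xi,\eta)\le E_n\big(\omega+(\xi,\eta)\big)-E_n(\omega)+\ip{z(t_{n-1})}\xi-\ip{z(t_n)}\eta\le Q_n^+(\xi,\eta).
\end{equation}
If $F(t,\cdot)$ is affine, then $E_n$ is homogeneous of degree two and the middle term equals $E_n(\xi,\eta)$.
\end{lemma}

\begin{proof}
Let $j(\phi,\zeta)$ be the integral in the definition of $E_n$. We have $\mathcal A_n(\omega+(\xi,\eta))=(w,z)+\mathcal A_n(\xi,\eta)$. For $(\phi,\zeta)\in\mathcal A_n(\xi,\eta)$, assumption (A2) shows that
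\[j(w+\phi,z+\zeta)-j(w,z)-\int_{I_n}\big(\ip z\zeta+\ip{G(t,w)}\phi\big)dt\]
lies between the two numbers $\frac12\int_{I_n}(\|\zeta\|^2+b_\pm\|\phi\|^2)\,dt$. In the affine case $\Psi(t,\cdot)$ is a quadratic form, and the displayed expression equals $j(\phi,\zeta)$. By \eqref{eq:green}, the integral in the display is $\ip{z(t_n)}\eta-\ip{z(t_{n-1})}\xi$, which is constant on $\mathcal A_n(\xi,\eta)$. The choice $\xi=\eta=0$ gives $E_n(\omega)=j(w,z)$. Taking the infimum over $\mathcal A_n(\xi,\eta)$ gives the other claims.
\end{proof}

Next we compare $Q_n^\pm$ with scalar problems. Set
\[\sigma_\pm:=\sqrt{\lambda^2+b_\pm},\qquad k_\pm:=\sigma_\pm\coth(\sigma_\pm\Delta t),\qquad m_\pm:=\frac{\sigma_\pm}{\sinh(\sigma_\pm\Delta t)},\]
and
\begin{equation}\label{eq:rhostar}
P:=k_-+\lambda,\qquad R:=k_+-\lambda,\qquad\vartheta:=\frac{m_-}P,\qquad
\rho_*:=\sqrt{\frac RP}=\sqrt{\frac{k_+-\lambda}{k_-+\lambda}} .
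\end{equation}
Since $m_-^2=k_-^2-\sigma_-^2$, we have $\vartheta^2=(k_--\lambda)/P-b_-/P^2$. As $b_->0$ or $k_-<k_+$, it follows that $\vartheta<\min\{1,\rho_*\}$.

\begin{lemma}\label{lem:comparison}
For all $\xi,\eta\in H$,
\[Q_n^+(0,\eta)\le\frac R2\|\eta\|^2,\qquad\qquad \|\xi\|\le\vartheta\|\eta\|+\sqrt{2Q_n^-(\xi,\eta)/P}.\]
\end{lemma}

\begin{proof}
Shift time so that $I_n=(0,\Delta t)$. For the first bound, let $\alpha(t)=\sinh(\sigma_+t)/\sinh(\sigma_+\Delta t)$ and $v(t)=e^{\lambda(\Delta t-t)}S(\Delta t,t)^*\eta$. By (A1), $\|v(t)\|\le\|\eta\|$. The mild formula shows that $(\alpha v,(\dot\alpha-\lambda\alpha)v)\in\mathcal A_n(0,\eta)$. The bound follows from
\[\int_0^{\Delta t}\big((\dot\alpha-\lambda\alpha)^2+b_+\alpha^2\big)dt=\big[\alpha\dot\alpha-\lambda\alpha^2\big]_0^{\Delta t}=R .\]

For the second bound, let instead $\alpha(t)=\sinh(\sigma_-(\Delta t-t))/\sinh(\sigma_-\Delta t)$, and put $\beta=\lambda\alpha-\dot\alpha\ge0$. Then
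\[\beta(0)=P,\qquad\beta(\Delta t)=m_-,\qquad\dot\beta+\lambda\beta=-b_-\alpha,\]
and $\int_0^{\Delta t}(\beta^2+b_-\alpha^2)\,dt=-[\alpha\beta]_0^{\Delta t}=P$. Let $v(t)=e^{\lambda t}S(t,0)\xi$, so that $\|v(t)\|\le\|\xi\|$. The function $\beta v$ solves the forward equation with source $-b_-\alpha v$. For $(\phi,\zeta)\in\mathcal A_n(\xi,\eta)$, formula \eqref{eq:green} and the Cauchy--Schwarz inequality give
\begin{align*}
P\|\xi\|^2&\le m_-\|\xi\|\|\eta\|+\|\xi\|\int_0^{\Delta t}\big(b_-\alpha\|\phi\|+\beta\|\zeta\|\big)dt\\
&\le m_-\|\xi\|\|\eta\|+\|\xi\|\sqrt P\,\Big(\int_0^{\Delta t}\big(\|\zeta\|^2+b_-\|\phi\|^2\big)dt\Big)^{1/2}.
\end{align*}
For $\xi\ne0$, divide by $P\|\xi\|$ and take the infimum.
\end{proof}

We now collect all intervals. For $\bx=(x_0,\dots,x_{N-1})$ and $\bx'$ in $H^N$, with the convention $x_N'=0$, let
\[E(\bx,\bx'):=\sum_{n=1}^NE_n(x_{n-1},x_n').\]
For $\ell\ge1$, define $\bx^\ell,\bg^\ell\in H^N$ and $J_\ell$ by
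\[x_n^\ell:=w_{n+1}^\ell(t_n),\qquad g_n^\ell:=-z_{n+1}^\ell(t_n),\qquad J_\ell:=E(\bx^\ell,\bx^{\ell-1}).\]
The vector $\bx^0$ is defined in the same way from the initial guess, with $x_0^0:=0$. By the transmission conditions, $w_n^\ell$ has the end values $(x_{n-1}^\ell,x_n^{\ell-1})$, and $z_n^\ell(t_n)=-g_n^{\ell+1}$ for $n<N$. Moreover $g_0^\ell=0$, and so
\begin{equation}\label{eq:exg}
\|\be^\ell\|^2\le\|\bx^\ell\|^2+\|\bg^{\ell+1}\|^2 .
\end{equation}
Summing \eqref{eq:bregman} over $n$ and using Lemma~\ref{lem:comparison}, we obtain for $\ell\ge1$ and $\bd\in H^N$
\begin{align}
E(\bx^\ell+\bd,\bx^{\ell-1})&\ge J_\ell+\ip{\bg^\ell}\bd+\tfrac P2\|\bd\|^2,\label{eq:lower}\\
E(\bx^\ell,\bx^{\ell-1}+\bd)&\le J_\ell-\ip{\bg^{\ell+1}}\bd+\tfrac R2\|\bd\|^2,\label{eq:upper}\\
J_\ell&\le\ip{\bg^\ell}{\bx^\ell}-\ip{\bg^{\ell+1}}{\bx^{\ell-1}},\label{eq:convex}\\
\|\bg^{\ell+1}\|^2&\le2RJ_\ell.\label{eq:gbound}
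\end{align}
Here \eqref{eq:convex} is the left inequality of \eqref{eq:bregman} with $(\xi,\eta)=-\omega$, and \eqref{eq:gbound} is \eqref{eq:upper} with $\bd=\bg^{\ell+1}/R$, together with $E\ge0$. Finally, Lemma~\ref{lem:comparison} and Minkowski's inequality give, for all $\bx,\bx'\in H^N$,
\begin{equation}\label{eq:coercive}
\|\bx\|\le\vartheta\|\bx'\|+\sqrt{2E(\bx,\bx')/P}.
\end{equation}

\section{Scalability analysis}\label{sec:analysis}
All our upper bounds come from one Lyapunov function. We apply it to linear systems in Section~\ref{sec:linear} and to nonlinear ones in Section~\ref{sec:nonlinear}. Section~\ref{sec:sharp} gives the lower bounds, and Section~\ref{sec:invariant} exploits a symmetry of time-invariant problems.

For a parameter $r>0$, set
\[\Ly_\ell:=J_\ell+E(r\bx^{\ell-1},r^{-1}\bx^\ell),\qquad\bd^\ell:=\bx^{\ell+1}-r^2\bx^{\ell-1}.\]
For $r=1$, the second term of $\Ly_\ell$ is the energy of the configuration in which the two iterates have exchanged places. The algorithm never computes this configuration.

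\begin{lemma}\label{lem:descent}
Let $r>\vartheta$, and assume that $r=1$ or that $F(t,\cdot)$ is affine. Then for $\ell\ge2$, $\Ly_\ell$ is finite and
\begin{gather}
\Ly_{\ell+1}+\tfrac12\big(P-r^{-2}R\big)\|\bd^\ell\|^2\le r^2\Ly_\ell,\label{eq:descent}\\
\max\{\|\bx^\ell\|,r\|\bx^{\ell-1}\|\}\le\frac r{r-\vartheta}\sqrt{2\Ly_\ell/P}.\label{eq:xbound}
\end{gather}
Moreover, $\Ly_2\le C\|\be^0\|^2$ and $\|\be^\ell\|^2\le C\Ly_\ell$ for $\ell\ge2$, where $C$ may also depend on $r$.
\end{lemma}

\begin{proof}
In both cases $E(r\bx,r\bx')=r^2E(\bx,\bx')$. For $\ell\ge1$, inequality \eqref{eq:upper} gives
\begin{equation}\label{eq:half1}
\begin{aligned}
E(r\bx^\ell,r^{-1}\bx^{\ell+1})&=r^2E(\bx^\ell,\bx^{\ell-1}+r^{-2}\bd^\ell)\\
&\le r^2J_\ell-\ip{\bg^{\ell+1}}{\bd^\ell}+\tfrac12r^{-2}R\|\bd^\ell\|^2 .
\end{aligned}
\end{equation}
Thus $\Ly_{\ell+1}$ is finite. Taking $\ell=1$ and using \eqref{eq:stability} for the first two iterations, we get $\Ly_2\le C\|\be^0\|^2$. Inequality \eqref{eq:lower} at the index $\ell+1$ gives
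\begin{equation}\label{eq:half2}
\begin{aligned}
r^2E(r\bx^{\ell-1},r^{-1}\bx^\ell)&=E(\bx^{\ell+1}-\bd^\ell,\bx^\ell)\\
&\ge J_{\ell+1}-\ip{\bg^{\ell+1}}{\bd^\ell}+\tfrac12P\|\bd^\ell\|^2 .
\end{aligned}
\end{equation}
The same inner product appears in \eqref{eq:half1} and \eqref{eq:half2}. Subtracting one from the other proves \eqref{eq:descent}.

Now apply \eqref{eq:coercive} to the two terms of $\Ly_\ell$. Each of $\|\bx^\ell\|$ and $r\|\bx^{\ell-1}\|$ is at most $\vartheta/r$ times the other, plus $\sqrt{2\Ly_\ell/P}$. This proves \eqref{eq:xbound}. The last claim follows from \eqref{eq:exg}, \eqref{eq:gbound} and \eqref{eq:xbound}.
\end{proof}

\subsection{Analysis of linear systems}\label{sec:linear}

\begin{theorem}\label{thm:linear}
Assume {\rm(A1)} and {\rm(A2)}, with $F(t,\cdot)$ affine. Then for all $N$, all initial guesses and all $\ell\ge0$,
\[\|\be^\ell\|\le C\rho_*^\ell\,\|\be^0\|,\]
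where $\rho_*$ is given by \eqref{eq:rhostar} and $C$ depends only on $\lambda$, $b_\pm$ and $\Delta t$.
\end{theorem}

\begin{proof}
Take $r=\rho_*$ in Lemma~\ref{lem:descent}. Then $P-r^{-2}R=0$, so $\Ly_{\ell+1}\le\rho_*^2\Ly_\ell$. This gives the claim for $\ell\ge2$, and \eqref{eq:stability} gives it for $\ell=1$.
\end{proof}

\begin{remark}\label{rem:LV}
For $b_-=b_+=1/\nu$ and $\sigma=\sigma_\pm$, we have
\[\rho_*^2=\frac{\sigma\coth(\sigma\Delta t)-\lambda}{\sigma\coth(\sigma\Delta t)+\lambda}
=\frac{\sigma^2+\nu^{-1}\sinh^2(\sigma\Delta t)}{\big(\sigma\cosh(\sigma\Delta t)+\lambda\sinh(\sigma\Delta t)\big)^2}<1 .\]
This is the quantity $\widetilde\rho(1)$ of \cite[Eq.~(25)]{LuVanzan}, which is the square of the spectral radius bound in the proof of their Theorem~1. That bound therefore holds, as an estimate of the error itself, for all dynamics satisfying (A1).
\end{remark}

\subsection{Analysis with control constraints}\label{sec:nonlinear}
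If $F$ is nonlinear, only $r=1$ is available. Then \eqref{eq:descent} shows that the energy decreases when $\rho_*<1$, and a cross term turns this decrease into a rate.

\begin{theorem}\label{thm:nonlinear}
Assume {\rm(A1)}, {\rm(A2)} and $\rho_*<1$, that is,
\begin{equation}\label{eq:threshold}
\sigma_+\coth(\sigma_+\Delta t)-\sigma_-\coth(\sigma_-\Delta t)<2\lambda .
\end{equation}
Then the time PSM is weakly scalable. For all $N$, all initial guesses and all $\ell\ge0$,
\[\|\be^\ell\|\le C\Big(1-\frac{1-\rho_*^2}{17}\Big)^{\ell/2}\|\be^0\|,\]
where $C$ depends only on $\lambda$, $b_\pm$ and $\Delta t$.
\end{theorem}

\begin{proof}
Take $r=1$ and $\ell\ge2$. Put $\delta=1-\rho_*^2$ and $s_\ell=\ip{\bg^{\ell+1}}{\bx^{\ell-1}}$. By \eqref{eq:descent}, $\Ly_\ell$ is nonincreasing and
\begin{equation}\label{eq:dsum}
R\|\bd^\ell\|^2\le\frac{2\rho_*^2}\delta(\Ly_\ell-\Ly_{\ell+1}).
\end{equation}
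Inequality \eqref{eq:convex} at the index $\ell+1$ reads
\begin{equation}\label{eq:cross}
J_{\ell+1}\le s_\ell-s_{\ell+1}+\ip{\bg^{\ell+1}}{\bd^\ell}.
\end{equation}
Adding \eqref{eq:half1} to it gives
\[\Ly_{\ell+1}\le s_\ell-s_{\ell+1}+J_\ell+\tfrac12R\|\bd^\ell\|^2 .\]
By \eqref{eq:gbound}, $\ip{\bg^{\ell+1}}{\bd^\ell}\le\frac12J_\ell+R\|\bd^\ell\|^2$, so \eqref{eq:cross} also gives
\[2J_{\ell+1}\le2(s_\ell-s_{\ell+1})+J_\ell+2R\|\bd^\ell\|^2 .\]
Adding the last two displays and using \eqref{eq:dsum}, we find
\begin{equation}\label{eq:telescope}
\Ly_{\ell+1}\le Y_\ell-Y_{\ell+1},\qquad Y_\ell:=3s_\ell+2J_\ell+\frac{5\rho_*^2}\delta\Ly_\ell .
\end{equation}

Since $\delta\le2(1-\rho_*)\le2(1-\vartheta)$, the bounds \eqref{eq:gbound} and \eqref{eq:xbound} yield
\[|s_\ell|\le\frac{2\rho_*}{1-\vartheta}\Ly_\ell\le\frac4\delta\Ly_\ell,\qquad
\Ly_\ell+|Y_\ell|\le\frac{12+3\delta+5\rho_*^2}\delta\Ly_\ell\le\frac{17}\delta\Ly_\ell .\]
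In particular $Y_\ell$ is bounded. By \eqref{eq:telescope}, the series $\sum_\ell\Ly_\ell$ converges, and therefore $Y_\ell\to0$. Summing \eqref{eq:telescope}, we see that the tails $Z_j:=\sum_{\ell\ge j}\Ly_\ell$, $j\ge2$, satisfy $Z_j\le\Ly_j+Y_j\le17\Ly_j/\delta$. Hence $Z_{j+1}=Z_j-\Ly_j\le(1-\delta/17)Z_j$, and
\[\Ly_\ell\le Z_\ell\le\frac{17}\delta\Big(1-\frac\delta{17}\Big)^{\ell-2}\Ly_2 .\]
Lemma~\ref{lem:descent} and \eqref{eq:stability} complete the proof.
\end{proof}

The norm $\|\be^0\|$ typically grows like $\sqrt N$. This growth does not affect the number of iterations needed to reach a given accuracy at every time.

\begin{corollary}\label{cor:uniform}
Under the assumptions of Theorem~\ref{thm:linear} or Theorem~\ref{thm:nonlinear}, let $\rho$ be the convergence factor given there. Then for $\ell\ge1$,
\[\max_n\big(\|y_n^\ell-y\|_\infty+\|p_n^\ell-p\|_\infty\big)\le C\sqrt\ell\,\rho^\ell\max_n\|e_n^0\| .\]
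\end{corollary}

\begin{proof}
The pair $(z_n^\ell,w_n^\ell)$ depends only on the at most $2\ell$ entries $e_j^0$ with $n-\ell\le j<n+\ell$. Replace all other entries by zero, and apply the theorem and \eqref{eq:stability}.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
The worst case occurs when the constraint is active on every second interval. Below, the \emph{heat equation} means $H=\mathcal U=L^2(\Omega)$ for a bounded domain $\Omega$, $B=I$, $f=0$, and $A=-\Delta$ with Dirichlet conditions and smallest eigenvalue $\lambda$.

\begin{theorem}\label{thm:sharp}
Let $\Delta t>0$.
\begin{itemize}
\item[(a)] Let $\lambda$ and $b_\pm$ be as in {\rm(A1)--(A2)}. Take $H=\mathbb R$, $A=\lambda$ and $F(t,p)=b_np$ on $I_n$, where $b_n=b_+$ for odd $n$ and $b_n=b_-$ for even $n$. Then the iteration matrices $T_N:\be^{\ell-1}\mapsto\be^\ell$ have spectral radii with $\sup_N\rho(T_N)=\rho_*$.
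\item[(b)] Consider the heat equation with $y_0=0$ and the constraint $u\ge0$, and let $\rho_*$ correspond to $b_-=0$ and $b_+=1/\nu$. There is a target $\hat y$, bounded on $[0,\infty)$ with values in $H$, with the following property. For each $\rho\in(0,\rho_*)$ there is an $N$ for which no estimate $\|\be^\ell\|\le C_0\rho^\ell\|\be^0\|$ holds for all $\ell$ and all small $\be^0$. If $\rho_*>1$, then for some $N$ the solution is an unstable fixed point of the time PSM.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:linear} gives $\rho(T_N)\le\rho_*$. For the converse, write $k_n,m_n$ for $k_+,m_+$ if $n$ is odd and for $k_-,m_-$ if $n$ is even. On $I_n$ we have $\ddot w=(\lambda^2+b_n)w$ and $z=\dot w-\lambda w$. If $w$ has the end values $(\xi,\eta)$, then
\[z(t_{n-1})=-(k_n+\lambda)\xi+m_n\eta,\qquad z(t_n)=-m_n\xi+(k_n-\lambda)\eta .\]
The transmission condition for the state thus becomes
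\begin{equation}\label{eq:threeterm}
(k_{n+1}+\lambda)x_n^{\ell+1}-m_nx_{n-1}^\ell-m_{n+1}x_{n+1}^\ell+(k_n-\lambda)x_n^{\ell-1}=0
\end{equation}
for $0\le n\le N-1$. Here $x_N^\ell=0$, and the second and fourth terms are absent for $n=0$.

Inserting $\bx^\ell=\mu^\ell\bx$ leads to $M_N(\mu)\bx=0$, where $M_N(\mu)$ is the symmetric tridiagonal matrix with entries
\[M_{00}=\mu^2(k_1+\lambda),\qquad M_{nn}=\mu^2(k_{n+1}+\lambda)+k_n-\lambda,\qquad M_{n-1,n}=-\mu m_n\qquad(n\ge1).\]
Every root $\mu\ne0$ of $\det M_N$ is an eigenvalue of $T_N$. Indeed, for a null vector $\bx\ne0$, the local solutions with end values $(\mu^\ell x_{n-1},\mu^{\ell-1}x_n)$ form a complex error sequence with $\be^\ell=\mu^\ell\be^0$. Also $\be^0\ne0$, because the first row of $M_N(\mu)$ prevents $x_1,\dots,x_{N-1}$ from all being zero.

Suppose first that $b_-=b_+$. Dividing the first row and the first column by $\mu$, we see that $\mu^{-2}\det M_N(\mu)$ is a polynomial of degree $2N-2$. Its leading coefficient is $P^N$, and its constant term is $(PR-m_+^2)R^{N-2}=b_+R^{N-2}$. So some root has modulus at least $(b_+R^{N-2}P^{-N})^{1/(2N-2)}$, which tends to $\rho_*$ as $N\to\infty$.

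Suppose now that $b_-<b_+$, so that $m_+<m_-$. Let $D_n(\tau)=\det(-M_{n+1}(i\tau))$ and $D_{-1}=1$. Then
\[D_0=\tau^2(k_++\lambda),\qquad D_n=a_nD_{n-1}+\tau^2m_n^2D_{n-2}\quad(n\ge1),\]
where
\[a_n=\begin{cases}\tau^2P-R,&n\text{ odd},\\ \tau^2(k_++\lambda)-(k_--\lambda),&n\text{ even}.\end{cases}\]
Each $D_n$ is a real polynomial with positive leading coefficient. At $\tau=\rho_*$, the even coefficient equals $(k_+^2-k_-^2)/P>0$. Fix $\tau\in(0,\rho_*)$ so close to $\rho_*$ that $a_n>0$ for even $n$. Note that $a_n=a_1<0$ for odd $n$.

Assume that $D_n(\tau)>0$ for all $n$. The ratios $\chi_n=D_n/D_{n-1}$ are then positive and satisfy $\chi_n=a_n+\tau^2m_n^2/\chi_{n-1}$. For odd $n$ this gives
\[\chi_n<\frac{\tau^2m_+^2}{\chi_{n-1}},\qquad\chi_{n+1}>\frac{\tau^2m_-^2}{\chi_n}>\frac{m_-^2}{m_+^2}\,\chi_{n-1}.\]
So $\chi_n\to\infty$ along even $n$. But then $\chi_n\to a_1<0$ along odd $n$, a contradiction. Hence $D_{N-1}(\tau)\le0$ for some $N\ge2$, and $D_{N-1}$ has a root $\tau'\ge\tau$. The number $i\tau'$ is an eigenvalue of $T_N$. Letting $\tau\to\rho_*$ proves (a).

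(b) Here $F(t,p)=p^+/\nu$. Let $\varphi\ge0$ be a normalized first eigenfunction, and let $\psi(t)=\sin(\pi t/\Delta t)$. Let $\gamma$ solve $\dot\gamma+\lambda\gamma=\psi^+/\nu$ with $\gamma(0)=0$, and take $\hat y=(\gamma-\dot\psi+\lambda\psi)\varphi$. For every $N$, the solution of \eqref{eq:system} is $(y,p)=(\gamma\varphi,\psi\varphi)$. Since $(s\varphi)^+=s^+\varphi$ for real $s$, errors that are initially multiples of $\varphi$ remain so. Their coefficients solve \eqref{eq:error} with $H=\mathbb R$, $A=\lambda$ and $G(t,w)=((\psi+w)^+-\psi^+)/\nu$. This defines a map $\mathcal T_N:\be^{\ell-1}\mapsto\be^\ell$ on $\mathbb R^{2(N-1)}$.

The function $\psi$ is positive on the odd intervals and negative on the even ones. With $b_n$ as in (a), we therefore have
\[|G(t,w)-b_nw|\le\nu^{-1}|w|\,\mathbf 1_{\{|\psi(t)|\le|w|\}}\qquad\text{on }I_n .\]
The set $\{t\in I_n:|\psi(t)|\le\varepsilon\}$ has measure $O(\varepsilon)$. By \eqref{eq:stability}, the remainder $G(t,w)-b_nw$ along a local solution is thus $O(\|\be\|^2)$ in $L^1(I_n)$. The linear local problem is a uniquely solvable boundary value problem for an ordinary differential equation, so its solution depends continuously on $L^1$ sources. It follows that $\mathcal T_N(\be)=T_N\be+O(\|\be\|^2)$.

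If $\|\mathcal T_N^\ell(\be)\|\le C_0\rho^\ell\|\be\|$ for all $\ell$ and all small $\be$, then differentiating at $\be=0$ gives $\|T_N^\ell\|\le C_0\rho^\ell$, and so $\rho(T_N)\le\rho$. By (a), this fails for some $N$ when $\rho<\rho_*$. If $\rho_*>1$, then $\rho(T_N)>1$ for some $N$. The origin is an unstable fixed point of any map $T\be+O(\|\be\|^2)$ with $\rho(T)>1$, see \cite[Theorem 5.1.5]{Henry}.
\end{proof}

For $b_-=b_+$, part (a) agrees with the eigenvalue clustering found in \cite[Corollary 1]{LuVanzan}. Part (b) shows that the gap $1-\rho^2$ in Theorem~\ref{thm:nonlinear} is within a factor $17$ of the best possible. We can now answer the second question of the introduction.

\begin{corollary}\label{cor:threshold}
For the heat equation, the time PSM is weakly scalable on the family of all targets and all closed convex control constraints if and only if
\begin{equation}\label{eq:heatthreshold}
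\sigma\coth(\sigma\Delta t)-\lambda\coth(\lambda\Delta t)<2\lambda,\qquad\sigma=\sqrt{\lambda^2+1/\nu}.
\end{equation}
The same equivalence holds for the single constraint $u\ge0$. If $8\nu\lambda^2\ge1$, then \eqref{eq:heatthreshold} holds for every $\Delta t$. Otherwise it holds exactly for $\Delta t<\Delta t_c$, where $\Delta t_c>6\nu\lambda$ and $\Delta t_c/(6\nu\lambda)\to1$ as $\nu\to0$.
\end{corollary}

\begin{proof}
The equivalences follow from Theorems~\ref{thm:nonlinear} and~\ref{thm:sharp}(b) with $b_-=0$ and $b_+=1/\nu$. The derivative of $k_+-k_-$ with respect to $\Delta t$ is $m_-^2-m_+^2>0$. So $k_+-k_-$ increases strictly from $0$ to $\sigma-\lambda$, and $\sigma-\lambda\le2\lambda$ is equivalent to $8\nu\lambda^2\ge1$. The expansion
\[s\coth(s\Delta t)=\frac1{\Delta t}+\frac2{\Delta t}\sum_{j\ge1}\frac{s^2}{s^2+(j\pi/\Delta t)^2}\]
shows that the derivative of this function with respect to $s^2$ is less than $\Delta t/3$. Hence $k_+-k_-<\Delta t/(3\nu)$, which gives $\Delta t_c>6\nu\lambda$. Finally, for $\Delta t=\theta\nu$ with $\theta$ fixed, the expansion $x\coth x=1+x^2/3+O(x^4)$ gives $k_+-k_-\to\theta/3$ as $\nu\to0$.
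\end{proof}

\subsection{Analysis with time reflection}\label{sec:invariant}
The instability above is caused by a control law that differs on the two sides of an interface. We now show that, for self-adjoint dynamics, dependence on space alone is harmless.

Let $A$ be independent of time and self-adjoint, with $A\ge\lambda>0$. Let $V=D(A^{1/2})$, with $\|v\|_V=\|A^{1/2}v\|$ and dual $V'$. We consider \eqref{eq:cost}--\eqref{eq:state} without constraints, so that $F(t,p)=\nu^{-1}BB^*p+f$. The operator $B:\mathcal U\to D(A)'$ is independent of time and bounded. Thus there are $b,c\ge0$, not both zero, such that
\begin{equation}\label{eq:Bbound}
\nu^{-1}\|B^*w\|_{\mathcal U}^2\le b\|w\|^2+c\|Aw\|^2\qquad\text{for all }w\in D(A).
\end{equation}
Since $B$ need not map into $H$, we take adjoints in $W(I)$ and states in $X(I)$, where
\begin{align*}
W(I)&:=H^1(I;H)\cap L^2(I;D(A))\subset C(\bar I;V),\\
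X(I)&:=L^2(I;H)\cap H^1(I;D(A)')\subset C(\bar I;V').
\end{align*}
The backward equation is well posed in $W(I)$ for sources in $L^2(I;H)$ and final values in $V$. The forward equation is well posed in $X(I)$ for sources in $L^2(I;D(A)')$ and initial values in $V'$. Formula \eqref{eq:green} holds with duality pairings. These facts are standard \cite{LionsMagenes}, and by the spectral theorem the constants depend only on $\lambda$ and the length of $I$.

We take all data in these spaces and measure $e_n^\ell$ in $V'\times V$. The proofs of unique solvability, of \eqref{eq:stability} and of the affine case of Lemma~\ref{lem:gradient} then carry over. One uses $\Psi(w)=\|B^*w\|_{\mathcal U}^2/(2\nu)$, and the norms of $X(I_n)$ and $W(I_n)$ in place of $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:invariant}
In this setting, the time PSM is weakly scalable for all $\nu>0$ and $\Delta t>0$. With $\sigma=\sqrt{(1+c)\lambda^2+b}$ and $k=\sigma\coth(\sigma\Delta t)$,
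\[\|\be^\ell\|\le C\rho_0^\ell\,\|\be^0\|,\qquad\rho_0:=\sqrt{\frac{k-\lambda}{k+\lambda}}<1,\]
where $C$ depends only on $\lambda$, $b$, $c$ and $\Delta t$.
\end{theorem}

\begin{proof}
All $E_n$ equal $E_1$, so we work on $I=(0,\Delta t)$. For $\phi\in W(I)$,
\begin{equation}\label{eq:identity}
\int_I\|\dot\phi-A\phi\|^2dt=\int_I\big(\|\dot\phi\|^2+\|A\phi\|^2\big)dt+\|\phi(0)\|_V^2-\|\phi(\Delta t)\|_V^2 .
\end{equation}
Hence $2E_1(\xi,\eta)=K(\xi,\eta)+\|\xi\|_V^2-\|\eta\|_V^2$ for $\xi,\eta\in V$, where
\[K(\xi,\eta):=\inf_{\phi(0)=\xi,\ \phi(\Delta t)=\eta}\int_I\big(\|\dot\phi\|^2+\|A\phi\|^2+\nu^{-1}\|B^*\phi\|_{\mathcal U}^2\big)dt .\]
The reflection $t\mapsto\Delta t-t$ shows that $K(\xi,\eta)=K(\eta,\xi)$.

Let $\Lambda=((1+c)A^2+b)^{1/2}$. Using \eqref{eq:Bbound} and the function $\phi(t)=\sinh(t\Lambda)\sinh(\Delta t\Lambda)^{-1}\eta$, we get
\[K(0,\eta)\le\ip{\Lambda\coth(\Delta t\Lambda)\eta}\eta\le\frac k\lambda\|\eta\|_V^2 .\]
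The last step holds by the spectral theorem, because with $s(\mu)=\sqrt{(1+c)\mu^2+b}$, both $s(\mu)/\mu$ and $\coth(s(\mu)\Delta t)$ are nonincreasing in $\mu\ge\lambda$. Since $2E_1(0,\eta)=K(0,\eta)-\|\eta\|_V^2$ and $2E_1(\eta,0)=K(0,\eta)+\|\eta\|_V^2$, we conclude that
\begin{equation}\label{eq:reflection}
E_1(0,\eta)\le\rho_0^2\,E_1(\eta,0),\qquad E_1(0,\eta)\le\tfrac12(k/\lambda-1)\|\eta\|_V^2 .
\end{equation}

Next, let $(\phi,\zeta)\in\mathcal A_1(\xi,\eta)$. Apply \eqref{eq:identity} to $\tilde\phi(t)=\phi(t)-e^{-(\Delta t-t)A}\eta$, which vanishes at $\Delta t$ and has the same source $\zeta$. The integral on the right of \eqref{eq:identity} is at least $-2\int_I\ip{\dot{\tilde\phi}}{A\tilde\phi}\,dt=\|\tilde\phi(0)\|_V^2$. Thus $\int_I\|\zeta\|^2dt\ge2\|\tilde\phi(0)\|_V^2$, and so
\[\|\xi\|_V\le e^{-\lambda\Delta t}\|\eta\|_V+\sqrt{E_1(\xi,\eta)}.\]
This bound and \eqref{eq:reflection} replace Lemma~\ref{lem:comparison}. They give \eqref{eq:lower}--\eqref{eq:coercive}, and hence Lemma~\ref{lem:descent}, with $\bx^\ell\in V^N$, $\bg^\ell\in(V')^N$ and the constants $P=2$, $R=k/\lambda-1$, $\vartheta=e^{-\lambda\Delta t}$. We choose $r=\rho_0$, which exceeds $\vartheta$ because $k>\lambda\coth(\lambda\Delta t)$.

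It remains to sharpen \eqref{eq:descent}. By the affine case of Lemma~\ref{lem:gradient}, the relations \eqref{eq:half1} and \eqref{eq:half2} are identities when their last terms are replaced by $r^{-2}E(0,\bd^\ell)$ and $E(\bd^\ell,0)$. Therefore
\[\rho_0^2\Ly_\ell-\Ly_{\ell+1}=\sum_{n=0}^{N-1}E_1(d_n^\ell,0)-\rho_0^{-2}\sum_{n=1}^{N-1}E_1(0,d_n^\ell)\ge0\]
by \eqref{eq:reflection}. The claim follows as in Theorem~\ref{thm:linear}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Problems covered}
Let $A(t)=-\nabla\cdot(a\nabla)+\beta\cdot\nabla$ on a bounded domain with Dirichlet conditions. Assume that $a(x,t)\ge a_0I>0$ and $\beta(x,t)$ are bounded and measurable, and that $\beta$ is divergence free. Then (A1) holds with $\lambda$ equal to $a_0$ times the first Dirichlet eigenvalue of $-\Delta$. Unconstrained distributed control is weakly scalable for all $\nu$ and $\Delta t$ by Theorem~\ref{thm:linear}. Box constraints and control regions that move in time are covered by Theorem~\ref{thm:nonlinear} whenever \eqref{eq:heatthreshold} holds, and in particular whenever $\Delta t\le6\nu\lambda$.

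If the heat equation is controlled without constraints on a fixed subset of $\Omega$, then \eqref{eq:Bbound} holds with $b=1/\nu$ and $c=0$. Theorem~\ref{thm:invariant} then gives the factor of Remark~\ref{rem:LV}, however small the subset is. If $\Omega$ is convex or of class $C^{1,1}$, then $D(A)\subset H^2(\Omega)$. In that case \eqref{eq:Bbound} also holds for Dirichlet boundary control in $L^2(\partial\Omega)$, where $B^*w=-\partial_nw$, and for finitely many point actuators in dimension at most three.

The roles of control and observation can be exchanged. Take unconstrained distributed control and a tracking term $\int_0^T\Theta(t,y)\,dt$. The substitution $(y,p)(t)\mapsto(-p/\nu,\,y)(T-t)$ turns the optimality system into \eqref{eq:system}, with $A(T-t)^*$ in place of $A(t)$ and $F(t,\cdot)=\nu^{-1}\nabla\Theta(T-t,\cdot)$. It maps the time PSM to itself. Our theorems therefore apply, under the corresponding assumptions on this $F$, to localized observation and to convex state penalties with Lipschitz gradient.

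\subsection{The threshold for the heat equation}
For $\Omega=(0,1)$ we have $\lambda=\pi^2$. By Corollary~\ref{cor:threshold}, control constraints impose no restriction on $\Delta t$ if $\nu\ge1/(8\pi^4)\approx1.28\cdot10^{-3}$. The following values are obtained from the closed formulas. The first two rows use parameters from \cite[Section 4.1]{LuVanzan}.
\[
\begin{array}{cc|cc}
\nu&\Delta t&\rho_0\ \text{(no constraint)}&\rho_*\ \text{with }b_-=0,\ b_+=1/\nu\\ \hline
10^{-2}&1/128&0.926&0.927\\
10^{-4}&1/128&0.938&1.019\\
10^{-4}&1/256&0.964&0.987
\end{array}
\]
In the second row the unconstrained method is weakly scalable, but imposing $u\ge0$ makes it unstable for some target and some $N$. Halving $\Delta t$ restores weak scalability for all targets and all convex constraints.

\section{Conclusion}\label{sec:conclusion}
We described the time PSM through a convex energy of the adjoint interface values. For exponentially contracting linear dynamics and bounded control operators, this gave the exact worst-case factor for linear optimality systems, and a sharp condition for weak scalability under convex control constraints. For unconstrained time-invariant problems with self-adjoint dynamics, a reflection in time removed the condition and allowed localized and boundary controls. The analysis is continuous in time and assumes intervals of equal length. It does not cover nonlinear state equations, or problems in which the control and the observation are both localized. These cases, and the best convergence factor in the constrained case, are natural next questions.

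\begin{thebibliography}{99}

\bibitem{BauschkeCombettes}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{CiaramellaGander}
G.~Ciaramella and M.~J. Gander, \emph{Analysis of the parallel Schwarz method for growing chains of fixed-sized subdomains: Part I}, SIAM J. Numer. Anal. 55 (2017), 1330--1356.

\bibitem{CocquetLu}
P.-H. Cocquet and L.-D. Lu, \emph{From PDEs constrained optimization to controllability problems via time domain decomposition}, arXiv:2605.22312, 2026.

\bibitem{DuFortFrankel}
E.~C. Du Fort and S.~P. Frankel, \emph{Stability conditions in the numerical treatment of parabolic differential equations}, Math. Tables Aids Comput. 7 (1953), 135--152.

\bibitem{GanderKwok}
M.~J. Gander and F.~Kwok, \emph{Schwarz methods for the time-parallel solution of parabolic control problems}, in Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016, 207--216.

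\bibitem{GanderLu}
M.~J. Gander and L.-D. Lu, \emph{Non-overlapping Schwarz methods in time for parabolic optimal control problems}, arXiv:2408.12512, 2024.

\bibitem{Heinkenschloss}
M.~Heinkenschloss, \emph{A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems}, J. Comput. Appl. Math. 173 (2005), 169--198.

\bibitem{Henry}
D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Kwok}
F.~Kwok, \emph{On the time-domain decomposition of parabolic optimal control problems}, in Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017, 55--67.

\bibitem{LagneseLeugering}
J.~E. Lagnese and G.~Leugering, \emph{Domain Decomposition Methods in Optimal Control of Partial Differential Equations}, Birkh\"auser, 2004.

\bibitem{LionsMagenes}
J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II, Springer, 1972.

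\bibitem{LiuWang}
J.~Liu and Z.~Wang, \emph{Efficient time domain decomposition algorithms for parabolic PDE-constrained optimization problems}, Comput. Math. Appl. 75 (2018); arXiv:1612.09210.

\bibitem{LuVanzan}
L.-D. Lu and T.~Vanzan, \emph{Weak scalability of time parallel Schwarz methods for parabolic optimal control problems}, arXiv:2603.07768, 2026.

\bibitem{Na}
S.~Na, S.~Shin, M.~Anitescu and V.~M. Zavala, \emph{On the convergence of overlapping Schwarz decomposition for nonlinear optimal control}, IEEE Trans. Automat. Control 67 (2022); arXiv:2005.06674.

\bibitem{Ostrowski}
A.~M. Ostrowski, \emph{On the linear iteration procedures for symmetric matrices}, Rend. Mat. Appl. 14 (1954), 140--163.

\bibitem{Polyak}
B.~T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4 (1964), no.~5, 1--17.

\bibitem{Schechter}
S.~Schechter, \emph{Iteration methods for nonlinear problems}, Trans. Amer. Math. Soc. 104 (1962), 179--189.

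\bibitem{SSH}
W.~P. Su, J.~R. Schrieffer and A.~J. Heeger, \emph{Solitons in polyacetylene}, Phys. Rev. Lett. 42 (1979), 1698--1701.

\bibitem{Troltzsch}
F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, 2010.

\bibitem{Zhao}
H.~Zhao, M.~Anitescu and S.~Na, \emph{Overlapping Schwarz scheme for linear-quadratic programs in continuous time}, arXiv:2510.04478, 2025.

\end{thebibliography}

\end{document}
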